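# On Constraint Qualifications and Generic Objective Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint $G(z)\in K$ is kept fixed, where $G$ is an arbitrary $C^2$ mapping and $K$ is a closed semialgebraic set, and a linear term is added to a $C^2$ objective function. For finitely many equations and inequalities and almost every linear term, the reduced Hessian at each Karush–Kuhn–Tucker (KKT) point is nonsingular and independent of the multiplier. This requires no constraint qualification. For convex $K$ and almost every linear term, each local minimizer satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ) is strongly stable under $C^2$ perturbations of the objective and of $G$. If the constraint set is compact and satisfies MFCQ everywhere, then for an open and dense set of linear terms there are finitely many KKT points. At each of them, the optimality conditions reduce to those of a nondegenerate program with linearly independent constraint gradients. The exceptional set in this last statement can have positive measure, even for convex $C^\infty$ programs.

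**Key Words.** Nonlinear optimization, constraint qualifications, generic properties, strong stability, identifiable manifolds.

## 1. Introduction

Much of the local theory of nonlinear optimization rests on the linear independence constraint qualification (LICQ). Under the weaker MFCQ, multipliers need not be unique, and second-order conditions depend on the multiplier chosen. Henrion (Ref. 1) showed that the gap between the two conditions is small when it is measured on the constraint set. Under MFCQ, a set given by finitely many $C^1$ constraints can be locally redescribed with LICQ at an open and dense subset of the points having a binding inequality.

Solutions of optimization problems, however, often lie in the remaining set. On an octahedron, almost every linear function is minimized at a vertex, and no vertex admits a description with LICQ. We therefore ask whether the gap is also small when it is measured by the objective functions that it affects. To this end, we fix the constraints and add a linear term to the objective.

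The classical genericity theorem of Spingarn and Rockafellar (Ref. 2) does not answer this question, because it also perturbs the right-hand sides and thereby produces LICQ. Fixed constraints were treated by Spingarn (Ref. 3) for a class of curved polyhedra. The strongest results known to us are those of Bolte, Daniilidis, and Lewis (Ref. 4) and of Drusvyatskiy, Ioffe, and Lewis (Ref. 5). They give generic stability under linear perturbations and generic existence of active manifolds, provided that the constraint set is semialgebraic or, more generally, tame. A set satisfying MFCQ need not be tame: in the example of Ref. 1, infinitely many corners accumulate at a point. For general convex sets and sets of positive reach, pointwise nondegeneracy properties hold almost everywhere (Refs. 6, 7), but these imply neither stability nor the existence of an active manifold; see Example 2.2.

Here the constraint is $G(z)\in K$. The objective and $G$ are arbitrary $C^2$ mappings, and only the closed set $K$ is assumed to be semialgebraic. This covers ordinary, second-order cone, and semidefinite constraints, for which $K$ is convex, as well as complementarity and rank constraints. We prove the following.

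(a) For finitely many equations and inequalities, and without any constraint qualification, almost every linear term has this property: at each KKT point, all multipliers give the same nonsingular reduced Hessian, and this matrix decides whether the point is a local minimizer (Theorem 2.1).

(b) For convex $K$ and almost every linear term, each local minimizer satisfying MFCQ is strongly stable in the sense of Kojima (Ref. 8), with uniform quadratic growth (Theorem 2.2). Thus a generic objective also gives stability under perturbations of the constraints.

(c) If the constraint set is compact and satisfies MFCQ everywhere, then for an open and dense set of linear terms the optimality conditions at each KKT point reduce to those of a nondegenerate program with LICQ (Theorem 2.3). Convexity of $K$ is not needed.

In particular, (c) yields identifiable manifolds (Ref. 9), whose absence in finite-max problems is studied in Ref. 10. Unlike in the semialgebraic theory, "open and dense" cannot be replaced by "almost every" in (c); see Example 2.1.

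## 2. Results

Let $f\in C^2(\mathbb R^n,\mathbb R)$ and $G\in C^2(\mathbb R^n,\mathbb R^m)$, and let $K\subseteq\mathbb R^m$ be nonempty, closed, and semialgebraic. For $v\in\mathbb R^n$, consider

$$P(v):\quad \text{minimize } f_v(z):=f(z)-\langle v,z\rangle \ \text{ over } M:=\{z\mid G(z)\in K\}. \tag{1}$$

Finitely many equations and inequalities correspond to

$$K=\{0\}^p\times(-\infty,0]^{m-p}. \tag{2}$$

In case (2), an index $i$ is active at $z$ if $G_i(z)=0$.

A vector $\lambda$ is a regular normal to $K$ at $y$ if $\langle\lambda,y'-y\rangle\le o(|y'-y|)$ for $y'\in K$. The normal cone $N_K(y)$ consists of all limits of regular normals at points of $K$ tending to $y$. Its graph is closed, and for convex $K$ it is the usual normal cone. A point $z\in M$ is a KKT point of $P(v)$, with multiplier $\lambda$, if

$$\nabla f_v(z)+DG(z)^T\lambda=0,\qquad \lambda\in N_K(G(z)).$$

Equivalently, the pair $(z,v-\nabla f(z))$ belongs to

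$$\mathcal N:=\{(z,DG(z)^T\lambda)\mid z\in M,\ \lambda\in N_K(G(z))\}.$$

**Definition 2.1.** MFCQ holds at $z\in M$ if $\lambda\in N_K(G(z))$ and $DG(z)^T\lambda=0$ imply $\lambda=0$.

In case (2), this is the dual form of the classical condition, and for convex $K$ it is Robinson's condition. A local minimizer satisfying MFCQ is a KKT point (Ref. 11, Theorems 6.12 and 6.14).

Suppose that MFCQ holds at $z$, that $y_j\to G(z)$ in $K$, and that $A_j\to DG(z)$. Then

$$\lambda_j\in N_K(y_j),\quad (A_j^T\lambda_j)\text{ bounded}\quad\Longrightarrow\quad(\lambda_j)\text{ bounded}. \tag{3}$$

Otherwise, a limit of vectors $\lambda_j/|\lambda_j|$ would violate Definition 2.1. By the same argument, MFCQ persists under small changes of $z$ and $C^1$-small changes of $G$. By (3), $\mathcal N$ is closed if MFCQ holds on $M$.

**Definition 2.2.** A KKT point $z^0$ of $P(v)$ is a *strongly stable minimizer* if there are a closed ball $B$ centered at $z^0$ and numbers $\gamma,\varepsilon>0$ with the following properties.

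(a) Each program with data $(\tilde f,\tilde G)$ within distance $\varepsilon$ of $(f_v,G)$ in $C^2(B)$ has exactly one KKT point $\tilde z$ in $B$, and $\tilde z\to z^0$ as this distance tends to zero.

(b) For these programs, $\tilde f(z)\ge\tilde f(\tilde z)+\gamma|z-\tilde z|^2$ for all $z\in B$ with $\tilde G(z)\in K$.

This combines strong stability (Ref. 8) with uniform quadratic growth (Ref. 12).

A $C^2$ submanifold $S\subseteq\mathbb R^n$ is locally the solution set of equations satisfying LICQ. Its normal bundle

$$NS:=\{(z,\nu)\mid z\in S,\ \nu\perp T_zS\}$$

is a $C^1$ manifold of dimension $n$.

**Definition 2.3.** A pair $(z,\nu)\in\mathcal N$ is *reducible* if $\mathcal N$ coincides near $(z,\nu)$ with $NS$ for some $C^2$ submanifold $S$. In case (2), we also require a set $J$ of active indices with linearly independent gradients such that

$$S=\{G_i=0,\ i\in J\}\ \text{near } z,\qquad \nu=\sum_{i\in J}\lambda_i\nabla G_i(z),$$

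where $\lambda_i>0$ for the inequality indices in $J$. A KKT point $z$ of $P(v)$ is *regular* if $(z,v-\nabla f(z))$ is reducible and $z$ is a nondegenerate critical point of $f_v|_S$.

Near a regular KKT point, the KKT points of any $C^1$-close objective are exactly its critical points on $S$. Moreover, a feasible sequence tending to $z$ whose KKT residuals tend to zero eventually lies in $S$; that is, $S$ is identifiable. In case (2), the constraints outside $J$ can be deleted without changing $\mathcal N$ near the pair, and the remaining program satisfies LICQ and strict complementarity.

The set $M$ need not be a finite union of manifolds of any useful kind, so we work with countably many manifolds that may leave $M$. By a *stratification* we mean a finite partition into semialgebraic submanifolds of class $C^{m+2}$. Given a stratification of $K$, put

$$T(z):=\{d\mid DG(z)d\in T_{G(z)}Y\},\qquad z\in M,$$

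where $Y$ is the stratum containing $G(z)$.

Cover each stratum $Y$ by countably many open semialgebraic sets $U$ such that $Y\cap U=H^{-1}(0)$ for a semialgebraic $C^{m+2}$ submersion $H:U\to\mathbb R^q$. Put $c:=H\circ G$ on $G^{-1}(U)$. For $I\subseteq\{1,\dots,q\}$, let $c_I:=(c_i)_{i\in I}$ and

$$S:=\{z\mid c_I(z)=0,\ \operatorname{rank}Dc_I(z)=\#I\},\qquad Z:=\{z\in S\mid c(z)=0\}. \tag{4}$$

We call the countably many pairs $(S,Z)$ *sheets*. Each $S$ is a $C^2$ submanifold, $Z$ is closed in $S$, and $Z\subseteq M$.

**Lemma 2.1.**

(i) For each $z\in M$, there is a sheet with $z\in Z$ and $T_zS=T(z)$.

(ii) For each sheet, the mapping $\pi:NS\to\mathbb R^n$, $\pi(z,\nu):=\nabla f(z)+\nu$, takes null sets to null sets and meager sets to meager sets. Its set of critical values is null and meager.

(iii) If $v=\pi(z,\nu)$ is a regular value, then $z$ is a nondegenerate critical point of $f_v|_S$.

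**Proof.** (i) Choose $Y$ and $U$ containing $G(z)$. Then $T(z)=\ker Dc(z)$. Let $I$ index a maximal independent set of rows of $Dc(z)$.

(ii) The mapping $\pi$ is $C^1$ between manifolds of equal dimension. Hence it preserves null sets, and its critical values form a null set by Sard's theorem. This set is $\sigma$-compact and therefore meager. Away from its critical points, $\pi$ is a local homeomorphism, which proves the remaining assertion.

(iii) Write $\nu=Dc_I(z)^T\mu$. In the variables $(z,\mu)$, the derivative of $\pi$ is

$$(e,\dot\mu)\mapsto D^2(f+\langle\mu,c_I\rangle)(z)\,e+Dc_I(z)^T\dot\mu,\qquad e\in T_zS.$$

It is onto exactly when the restriction of this Hessian to $T_zS$ is nonsingular. That restriction is the Hessian of $f_v|_S$ at its critical point $z$. □

We first treat convex $K$. Let $\Pi:\mathbb R^m\to K$ be the metric projection, which is Lipschitz continuous and semialgebraic. Recall that $\lambda\in N_K(y)$ if and only if $\Pi(y+\lambda)=y$. Stratifications $\{W\}$ of $\mathbb R^m$ and $\{Y\}$ of $K$ will be called *admissible* if two conditions hold. First, each $\Pi|_W$ is a $C^{m+2}$ submersion onto some $Y$. Second, for each $w\in W$,

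$$\Pi(w'+\delta)-\Pi(w')=D(\Pi|_W)(w)\,\delta+o(|\delta|) \tag{5}$$

as $w'\to w$ in $\mathbb R^m$ and $\delta\to0$ in $T_wW$.

Admissible stratifications exist. By the projection formula of Ref. 13, a Lipschitz semialgebraic function admits a stratification such that all its Clarke subgradients at $w\in W$ project in $T_wW$ onto the gradient of its restriction to $W$. This property survives refinement. Applied to the components of $\Pi$, it gives (5), by the mean value theorem and the upper semicontinuity of the Clarke subdifferential. Next, a semialgebraic mapping can be stratified, compatibly with finitely many given semialgebraic sets, so that it maps strata submersively onto strata (Ref. 14, 4.8). This gives the first condition.

For $w\in W$ and $\delta\in T_wW$, write

$$b(\delta):=D(\Pi|_W)(w)\,\delta,\qquad a(\delta):=\delta-b(\delta).$$

These are the first-order changes of the point $\Pi(w)$ and of the normal $w-\Pi(w)$. The next lemma says that, for almost every $v$, the linearized KKT system is solvable at *every* multiplier, and always with the same reduced Hessian.

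**Lemma 2.2.** Let $K$ be convex, and fix admissible stratifications. For almost every $v$, each KKT point $z$ of $P(v)$ has a nonsingular symmetric operator $Q$ on $T:=T(z)$ with the following properties.

(i) Let $\lambda$ be any multiplier, let $W$ be the stratum containing $w:=G(z)+\lambda$, and put $L:=D^2(f+\langle\lambda,G\rangle)(z)$. For all $e\in T$ and $u\in T^\perp$, there is $\delta\in T_wW$ with

$$b(\delta)=DG(z)e,\qquad Le+DG(z)^Ta(\delta)=Qe+u. \tag{6}$$

(ii) If $z$ is a local minimizer, then $Q$ is positive definite.

**Proof.** For each sheet, we define two null subsets of $NS$. The first consists of the pairs $(z,\nu)$ for which $z\in Z$ is not a Lebesgue density point of $Z$ in $S$. It is null by the density theorem, and empty if $\dim S=0$.

For the second, let $z\in Z$ satisfy $T_zS=T(z)$, and put $y:=G(z)\in Y$. For each stratum $W$ with $\Pi(W)=Y$, the fiber $W_y:=W\cap\Pi^{-1}(y)$ is a $C^{m+2}$ manifold with tangent spaces $\ker D(\Pi|_W)$. Since $N_K(y)\perp T_yY$, we have a mapping

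$$W_y\to(T_zS)^\perp,\qquad w\mapsto DG(z)^T(w-y). \tag{7}$$

Its critical values form a null set by Sard's theorem. Collect all pairs $(z,\nu)$ for which $\nu$ is such a critical value. This set is $\sigma$-compact, because the conditions

$$c(z)=0,\quad \operatorname{rank}Dc(z)\le\#I,\quad \Pi(w)=G(z),\quad \dim DG(z)^T\ker D(\Pi|_W)(w)<\#I$$

define a closed subset of $S\times W$. By Fubini's theorem, it is null in $NS$.

By Lemma 2.1, almost every $v$ avoids, for all sheets, the images of these two sets under $\pi$ and the critical values of $\pi$. Fix such a $v$ and a KKT point $z$, and choose a sheet as in Lemma 2.1(i). Then $(z,v-\nabla f(z))\in NS$, so the Hessian $Q$ of $f_v|_S$ at $z$ is nonsingular.

The function $c|_S$ vanishes on $Z$, which has density one at $z$. Hence its first and second derivatives at $z$ vanish. Otherwise, its lowest nonzero Taylor term would make it nonzero on a truncated open cone in local coordinates of $S$.

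(i) For $w'\in W$ near $w$, we can write

$$w'-\Pi(w')=DH(\Pi(w'))^T\mu(w')$$

with a $C^1$ function $\mu$. Put $\bar\mu:=\mu(w)$ and $y:=G(z)$. Then $\lambda=DH(y)^T\bar\mu$, and differentiation gives

$$a(\delta)=D^2\langle\bar\mu,H\rangle(y)\,b(\delta)+DH(y)^TD\mu(w)\delta.$$

Let $e\in T$. Since $\Pi|_W$ is a submersion onto $Y$, some $\delta$ satisfies $b(\delta)=DG(z)e$. For $e'\in T$, we have $DH(y)DG(z)e'=0$, so the chain rule yields

$$\langle e',Le+DG(z)^Ta(\delta)\rangle=D^2(f_v+\langle\bar\mu,c\rangle)(z)[e,e'].$$

The gradient of $f_v+\langle\bar\mu,c\rangle$ vanishes at $z$. The right-hand side is therefore the Hessian of the restriction of this function to $S$. Since $c|_S$ vanishes to second order, it equals $\langle e',Qe\rangle$. Thus

$$Le+DG(z)^Ta(\delta)-Qe\in T^\perp.$$

Adding $\delta'\in\ker D(\Pi|_W)(w)$ to $\delta$ leaves $b(\delta)$ unchanged and adds $DG(z)^T\delta'$ to this vector. Since $w$ is a regular point of (7), every $u\in T^\perp$ can be obtained.

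(ii) If $Q$ is not positive definite, it has a negative eigenvalue. Then $f_v<f_v(z)$ on a truncated open cone in $S$ with vertex $z$. By density, this cone meets $Z\subseteq M$ arbitrarily near $z$. □

**Theorem 2.1.** Let $K$ be as in (2); no constraint qualification is assumed. For almost every $v$, each KKT point $z$ of $P(v)$ has the following properties, where $T$ is the orthogonal complement of the active gradients.

(i) For every multiplier $\lambda$, the gradients $\nabla G_i(z)$ with $\lambda_i\ne0$ span $T^\perp$.

(ii) The restriction of $D^2(f+\langle\lambda,G\rangle)(z)$ to $T$ is the same for all multipliers, and it is nonsingular.

(iii) The point $z$ is a local minimizer if and only if this restriction is positive definite.

**Proof.** Stratify $\mathbb R^m$ by the signs of the coordinates and $K$ by its relatively open faces. These stratifications are admissible: $\Pi_i$ depends only on $w_i$ and is linear near any $w_i\neq0$, while $\delta\in T_wW$ means that $\delta_i=0$ whenever $w_i=0$. Moreover, $T(z)=T$, and $a(\delta)_i=0$ whenever $\lambda_i=0$.

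Taking $e=0$ in (6) gives (i). Since $DG(z)^Ta(\delta)\in T^\perp$, equation (6) also shows that the restriction in (ii) equals $Q$. Necessity in (iii) is Lemma 2.2(ii). Conversely, (i) shows that every critical direction lies in $T$, so positive definiteness implies the classical second-order sufficient condition. □

**Theorem 2.2.** Let $K$ be convex. For almost every $v$, each local minimizer of $P(v)$ at which MFCQ holds is a strongly stable minimizer.

**Proof.** Let $v$ be as in Lemma 2.2, and let $z^0$ be such a minimizer. It is a KKT point, and its operator $Q$ is positive definite. Put $A:=DG(z^0)$.

*Step 1.* We claim that, for suitable $B,\gamma,\varepsilon$, the inequality in Definition 2.2(b) holds for every KKT point $\tilde z\in B$ of every perturbed program.

Suppose not, and let $B_j$ be the ball of radius $1/j$ centered at $z^0$. Then there are data $(f_j,G_j)$ within $1/j$ of $(f_v,G)$ in $C^2(B_j)$, with KKT points $z_j\in B_j$ and feasible points $z_j'\in B_j$, such that

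$$f_j(z_j')-f_j(z_j)<t_j^2/j,\qquad t_j:=|z_j'-z_j|>0. \tag{8}$$

Let $\lambda_j$ be a multiplier at $z_j$. By (3), we may assume that $\lambda_j$ tends to a multiplier $\lambda$ at $z^0$. We may also assume that $(z_j'-z_j)/t_j$ tends to a unit vector $d$. Let $w,W,L$ belong to $\lambda$ as in Lemma 2.2, and put

$$y_j:=G_j(z_j),\qquad y_j':=G_j(z_j'),\qquad w_j:=y_j+\lambda_j.$$

Then $w_j\to w$, $\Pi(w_j)=y_j$, and $y_j'-y_j=t_jAd+o(t_j)$. The gradient of $f_j+\langle\lambda_j,G_j\rangle$ vanishes at $z_j$, so Taylor's formula gives

$$f_j(z_j')-f_j(z_j)=\tfrac12t_j^2\langle d,Ld\rangle+\langle\lambda_j,y_j-y_j'\rangle+o(t_j^2). \tag{9}$$

To estimate the second term, use $E:=\frac12\operatorname{dist}(\cdot,K)^2$, whose gradient is $\mathrm{id}-\Pi$. For fixed $\delta\in T_wW$, integration of (5) yields

$$E(w_j+t_j\delta)=\tfrac12|\lambda_j|^2+t_j\langle\lambda_j,\delta\rangle+\tfrac12t_j^2\langle a(\delta),\delta\rangle+o(t_j^2).$$

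Since $y_j'\in K$, the left-hand side is at most

$$\tfrac12|w_j+t_j\delta-y_j'|^2=\tfrac12|\lambda_j|^2+t_j\langle\lambda_j,\delta\rangle+\langle\lambda_j,y_j-y_j'\rangle+\tfrac12t_j^2|\delta-Ad|^2+o(t_j^2).$$

Combining these relations with (8) and (9), we obtain

$$\langle d,Ld\rangle+\langle a(\delta),\delta\rangle-|\delta-Ad|^2\le0\qquad\text{for all }\delta\in T_wW. \tag{10}$$

Write $d=e+u$ with $e\in T$ and $u\in T^\perp$. For $R>0$, choose $\delta$ by (6) for the pair $(e,Ru)$, and put $a:=a(\delta)$. Then

$$\delta=a+Ae,\qquad \delta-Ad=a-Au,\qquad A^Ta=Qe+Ru-Le.$$

The left-hand side of (10) becomes

$$\langle d,Ld\rangle+\langle A^Ta,e+2u\rangle-|Au|^2=\langle e,Qe\rangle+\langle u,Lu\rangle-|Au|^2+2R|u|^2.$$

This is positive for large $R$, because $Q$ is positive definite and $d\ne0$. The contradiction proves the claim.

*Step 2.* Fix $B,\gamma,\varepsilon$ from Step 1. If a perturbed program has two KKT points in $B$, adding their growth inequalities shows that they coincide. Step 1 also shows that $z^0$ is the only minimizer of $f_v$ on $M\cap B$.

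Now let $(\tilde f,\tilde G)\to(f_v,G)$ in $C^2(B)$. By Robinson's stability theorem (Ref. 12, Theorem 2.87), MFCQ implies that $\operatorname{dist}(z^0,\tilde G^{-1}(K))\to0$. Hence $\tilde f$ eventually has minimizers on $\tilde G^{-1}(K)\cap B$, and these tend to $z^0$. They are eventually interior to $B$ and satisfy MFCQ, so they are KKT points. Decreasing $\varepsilon$ completes the proof. □

We turn to the reduction to LICQ. The following modification of the example in Ref. 1 shows that it cannot be expected for almost every $v$.

**Example 2.1.** Let $C\subseteq[-1,1]$ be a Cantor set of positive measure. In each bounded gap of $C$, choose a compactly supported $C^\infty$ function with a simple zero at the midpoint. Summing these functions with sufficiently small positive coefficients gives $h\in C^\infty(\mathbb R,\mathbb R)$ with $|h|,|h''|\le1$ and $h=h'=0$ on $C$. Let $f=0$ and

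$$M:=\{z\in\mathbb R^2\mid z_2\ge z_1^2,\quad z_2\ge z_1^2+h(z_1),\quad z_2\le2\}.$$

This set is compact. The constraints are convex and satisfy Slater's condition, so MFCQ holds everywhere.

For $x\in C$ and $\tau>0$, the point $z=(x,x^2)$ solves $P(v)$ with $v=\tau(2x,-1)$. These vectors $v$ form a set of positive measure. Suppose that $(z,v)$ were reducible, with manifold $S$. Since $v\neq0$, we have $\dim S\le1$. Every boundary point of $M$ near $z$ has a normal near $v$ and therefore lies in $S$. But the boundary has corners above the midpoints of the gaps, and these accumulate at $z$. This is impossible for a subset of a $C^2$ curve. Hence $z$ is not regular.

From now on, $K$ need not be convex. We use two further results on semialgebraic sets (Ref. 15). In both, the stratification can be chosen compatibly with finitely many given semialgebraic sets.

*Verdier's condition.* The set $K$ has a stratification with the following property. Near each point of a stratum $Y$, there is a constant $\kappa$ such that

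$$\operatorname{dist}(e,T_{y'}Y')\le\kappa\,|e|\,|y-y'| \tag{11}$$

for all strata $Y'$ and all $y\in Y$, $y'\in Y'$, $e\in T_yY$. Regular normals are orthogonal to the strata, so (11) gives $N_K(y)\perp T_yY$. In case (2), we use the relatively open faces.

*Thom's condition.* Given a linear function $t$, a closed semialgebraic set has a stratification with the following property. If points $\xi_j$ of a stratum $V'$ tend to a point $\xi$ of a stratum $V$, then every vector in $T_\xi V\cap\ker t$ is a limit of vectors in $T_{\xi_j}V'\cap\ker t$.

The next lemma is modeled on the treatment of degenerate covectors in stratified Morse theory (Ref. 16), and its first step is an isotropy argument of the kind used in Ref. 17, Chapter 8. It applies to a merely $C^2$ mapping $G$, without transversality, because the limits in question lie in a semialgebraic set determined by $G(z)$ and $DG(z)$.

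**Lemma 2.3.** Let the stratification of $K$ satisfy (11). Let $(S,Z)$ be a sheet, and let $z$ be an interior point of $Z$ relative to $S$. Consider all limits

$$\nu=\lim DG(z_j)^T\lambda_j,\qquad z_j\in M\setminus S,\quad z_j\to z,$$

where $\lambda_j\in N_K(G(z_j))$ is a bounded sequence. These limits form a null subset of $(T_zS)^\perp$.

**Proof.** Let $Y,U,H,c$ belong to the sheet. Put $y^0:=G(z)$, $A:=Dc(z)$, and $T:=T_zS$. Since $c$ vanishes on $S$ near $z$, (4) gives $T=\ker A$.

Let $X$ be the semialgebraic set of all $(y,\lambda,\eta,t)$ such that $y\in K\cap U$, $\lambda$ is normal to the stratum through $y$, $t>0$, and $H(y)=t\eta$. Put

$$X_0:=\operatorname{cl}X\cap\{y=y^0,\ t=0\}.$$

This set is invariant under multiplication of $\eta$ by positive numbers. By (11), each of its points has $\lambda=DH(y^0)^T\mu$ for a unique $\mu$. Stratify $\operatorname{cl}X$ with Thom's condition for the coordinate $t$, compatibly with $X$, $X_0$, and the sets $\{y\in Y'\}$ for the strata $Y'$ of $K$.

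*Step 1.* If $(0,\dot\lambda,\dot\eta,0)$ is tangent to a stratum of $X_0$ at $\xi=(y^0,\lambda,\eta,0)$, then

$$\langle\mu,\dot\eta\rangle=0. \tag{12}$$

To prove this, choose points $(y_j,\lambda_j,\eta_j,t_j)\to\xi$ in one stratum of $X$. Thom's condition provides tangent vectors

$$(\dot y_j,\dot\lambda_j,\dot\eta_j,0)\to(0,\dot\lambda,\dot\eta,0)$$

at these points. By the definition of $X$ and compatibility,

$$\langle\lambda_j,\dot y_j\rangle=0,\qquad DH(y_j)\dot y_j=t_j\dot\eta_j.$$

Decompose $\lambda_j=DH(y_j)^T\mu_j+r_j$ with $r_j\in\ker DH(y_j)$. Then $\mu_j\to\mu$.

Since $H$ is a submersion and $H(y_j)=O(t_j)$, there are points $\hat y_j\in Y$ with $|y_j-\hat y_j|=O(t_j)$. By (11), the projection of $\lambda_j$ onto $T_{\hat y_j}Y=\ker DH(\hat y_j)$ is $O(t_j)$. The projector onto $\ker DH(y)$ is locally Lipschitz in $y$, so $r_j=O(t_j)$ as well. Therefore

$$0=\langle\lambda_j,\dot y_j\rangle/t_j=\langle\mu_j,\dot\eta_j\rangle+\langle r_j/t_j,\dot y_j\rangle\to\langle\mu,\dot\eta\rangle.$$

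*Step 2.* Let $z_j,\lambda_j,\nu$ be as in the statement. For large $j$, let $s_j$ be a point of $S$ nearest to $z_j$, and put $t_j:=|z_j-s_j|>0$. Along a subsequence, $\lambda_j\to\lambda$, and $(z_j-s_j)/t_j$ tends to a unit vector $d\in T^\perp$. Since $c(s_j)=0$, we have $H(G(z_j))/t_j\to Ad$. Hence $\nu$ belongs to

$$\Xi:=\{DG(z)^T\lambda\mid (y^0,\lambda,Ad,0)\in X_0\text{ for some unit vector }d\in T^\perp\}.$$

This set is semialgebraic. It lies in $T^\perp$, because $DG(z)^T\lambda=A^T\mu$.

Suppose that $\Xi$ is not null. Then it contains a nonempty open subset of $T^\perp$, on which we choose corresponding semialgebraic functions $\lambda(\nu)$ and $d(\nu)$. On a smaller open set, and for $s$ in some interval of positive numbers, these functions are $C^1$ and the mapping

$$(\nu,s)\mapsto(y^0,\lambda(\nu),sAd(\nu),0)$$

takes values in one stratum of $X_0$. Apply (12) to its partial derivatives, and use $A^T\mu=\nu$. This gives

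$$\langle\nu,d(\nu)\rangle=0,\qquad\langle\nu,Dd(\nu)u\rangle=0\quad\text{for all }u\in T^\perp.$$

Differentiating the first identity and subtracting the second yields $\langle u,d(\nu)\rangle=0$ for all $u\in T^\perp$. This is impossible for a unit vector $d(\nu)\in T^\perp$. □

**Theorem 2.3.** Let MFCQ hold at all points of $M$. For all $v$ outside a meager set, every KKT point of $P(v)$ is regular. If $M$ is compact, then the set of $v$ with this property is open and dense. On this set, the KKT points are finite in number and are locally $C^1$ functions of $v$.

**Proof.** Choose a stratification of $K$ satisfying (11), and recall that $\mathcal N$ is closed. For each sheet, consider the following subsets of $NS$:

(a) the pairs $(z,\nu)$ with $z$ in the boundary of $Z$ relative to $S$;

(b) the boundary of $\mathcal N\cap NS$ relative to $NS$;

(c) the pairs with $z$ interior to $Z$ that are limits of pairs $(z_j,\nu_j)\in\mathcal N$ with $z_j\notin S$;

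(d) in case (2), the pairs for which $\nu$ is a linear combination of fewer than $\operatorname{codim}S$ of the gradients $\nabla G_i(z)$.

The sets (a) and (b) are boundaries of closed subsets of $NS$, so they are nowhere dense. The set (c) is closed in an open subset of $NS$, and its fibers are null by (3) and Lemma 2.3. The set (d) is $\sigma$-compact, and each of its fibers lies in finitely many proper subspaces. Thus (c) and (d) are $\sigma$-compact null sets, and hence meager.

By Lemma 2.1, the images of all these sets under $\pi$, together with the critical values, form a meager set. Let $v$ lie outside it, let $z$ be a KKT point of $P(v)$, and put $\nu:=v-\nabla f(z)$. Choose a sheet as in Lemma 2.1(i). Then $(z,\nu)\in\mathcal N\cap NS$.

Since this pair avoids (b), it has a neighborhood in $NS$ that is contained in $\mathcal N$. Since it avoids (a), $G$ maps a neighborhood of $z$ in $S$ into the stratum $Y$. Since it avoids (c), every nearby pair $(z',\nu')\in\mathcal N$ has $z'\in S$. For such a pair, $DG(z')$ maps $T_{z'}S$ into $T_{G(z')}Y$, which is orthogonal to $N_K(G(z'))$. Hence $\nu'\perp T_{z'}S$. We conclude that $\mathcal N=NS$ near $(z,\nu)$. Nondegeneracy follows from Lemma 2.1(iii).

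In case (2), choose a multiplier whose support $J$ is minimal. The gradients indexed by $J$ are then linearly independent and lie in $(T_zS)^\perp$. Since the pair avoids (d), they form a basis of this space. All active constraints vanish on $S$ near $z$. Comparing dimensions, we find that $S=\{G_i=0,\ i\in J\}$ near $z$. Thus $z$ is regular in all cases.

Now let $M$ be compact. Let $\Sigma$ consist of the pairs $(z,\nu)\in\mathcal N$ for which $z$ is not a regular KKT point of $P(\nabla f(z)+\nu)$. The conditions in Definition 2.3 are open in $\mathcal N$, so $\Sigma$ is closed. The mapping $\pi(z,\nu)=\nabla f(z)+\nu$ is proper on $\mathcal N$, so the exceptional set $\pi(\Sigma)$ is closed. We have shown that it is meager; hence it is nowhere dense. Over its complement, $\pi$ is a proper local $C^1$ diffeomorphism, which gives the last assertion. □

For convex $K$, we obtain a counterpart of the theorem of Ref. 1 in which feasible points are replaced by pairs of points and normals.

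**Corollary 2.1.** Let $K$ be convex, let $M$ be compact, and let MFCQ hold on $M$. Then the reducible pairs are open and dense in $\mathcal N$.

**Proof.** Openness follows from Definition 2.3. Let $(z^0,\nu)\in\mathcal N$ with $\nu=DG(z^0)^T\lambda$ and $\lambda\in N_K(G(z^0))$. On $M$, we have $\langle\lambda,G(z)-G(z^0)\rangle\le0$. Hence $\langle\nu,z-z^0\rangle\le\kappa|z-z^0|^2$ on $M$ for some $\kappa\geq 0$.

Take $f(z):=(\kappa+1)|z-z^0|^2$. Then $z^0$ is the only global minimizer of $P(\nu)$. Choose $v_j\to\nu$ in the dense set of Theorem 2.3, and let $z_j$ be a global minimizer of $P(v_j)$. By compactness, $z_j\to z^0$. The pairs $(z_j,v_j-\nabla f(z_j))$ are reducible and tend to $(z^0,\nu)$. □

The assumption that $K$ is semialgebraic cannot simply be dropped, and Theorems 2.2 and 2.3 do not extend to general semi-infinite systems.

**Example 2.2.** Let $X\subseteq\mathbb R^2$ be a compact convex set with the origin in its interior and with corners dense in its boundary. Put

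$$K:=\{z\mid 1-\langle x,z\rangle\ge0\ \text{for all }x\in X\}.$$

This semi-infinite system satisfies the extended MFCQ of Ref. 1, with direction $-z$ at the point $z$. Let $G$ be the identity and $f=0$.

The KKT points of $P(v)$ form the subdifferential of the gauge of $X$ at $v$. This set depends upper semicontinuously on $v$. It is a nontrivial segment whenever the ray through $v$ meets a corner of $X$, and such $v$ are dense. Thus no KKT point stays locally unique under all small changes of $v$. Consequently, no $P(v)$ has a strongly stable minimizer or a regular KKT point.

## 3. Concluding Remarks

For a fixed compact set given by finitely many $C^2$ constraints, the passage from LICQ to MFCQ affects few objective functions, in two different senses. The second-order test and the strong stability of minimizers are retained outside a null set of linear terms. The reduction to a subsystem with LICQ is retained outside a closed nowhere dense set, which can have positive measure. In the proof of Theorem 2.3, only the boundaries (a) and (b) can contribute to this measure.

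Although Example 2.2 excludes general semi-infinite systems, the results do cover constraints that are polynomial in an index ranging over a compact semialgebraic set, with arbitrary $C^2$ coefficients depending on $z$. One takes for $G$ the coefficient vector and for $K$ the cone of polynomials of the given degree that are nonnegative on the index set.

Two restrictions should be kept in mind. First, Theorem 2.1 concerns KKT points, and without a constraint qualification a minimizer need not be one. Second, Theorem 2.2 fails for nonconvex $K$. Take

$$K=\{y\in\mathbb R^2\mid\max(y_1,y_2)\ge0\},\qquad G(z)=(z_2,z_2),\qquad f(z)=z_1^2+z_2.$$

For every $|v|<1$, the minimizer $(v_1/2,0)$ satisfies MFCQ. It splits into two minimizers when the components of $G$ are replaced by $z_2\pm\varepsilon(z_1-v_1/2)$.
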